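# A Short Proof of the Discernibility Criteria for Class Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown point of a metric space lies in one of two sets, and the set is to be determined from a sequence of approximations to the point. Kulkarni and Tse tabulated the separation conditions under which this is possible, for four success criteria, four types of information sequences, and rules with and without memory. We give a short, self-contained proof of their table, including the entries quoted from Dembo and Peres. All the positive results come from two memoryless rules, each justified by one inequality. One more short argument settles the six cases left open in the table, in every metric space: the condition is always $F_\sigma$ separation. We also show that one entry fails under a literal reading of the original definition of a stopping rule, and we find the rates for which that reading is valid.**

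***Index Terms*—Class identification, discernibility, gauge, locking sequence, memory, separation, stopping rule.**

## I. Introduction

Suppose that an object $x$ can be observed only through approximations $x_1,x_2,\dots$, and that we must say which of two classes $A_0,A_1$ contains it. How well this can be done depends on the classes. For example, let $x$ be a real number whose $n$th measurement has error at most $1/n$.

1) If $x$ is known to be nonzero, we can eventually announce its sign with certainty, though not by a deadline fixed in advance.

2) If the question is whether $x=0$, our guesses can be made eventually correct, but we may never be certain of them.

3) If the question is whether $x$ is rational, we cannot even ensure that the fraction of correct guesses tends to one.

Problems of this kind go back to Cover [5]. Dembo and Peres [6] obtained topological criteria for statistical testing, and for two deterministic problems in a metric space; see [4] for recent work on the statistical side. Kulkarni and Tse [10] developed the deterministic theory. Their main result is the classification in their Table I. It is assembled from a lemma and twenty propositions, two of which are quoted from [6], and it leaves six cases open.

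Our proof first replaces the separation conditions, which concern covers, by inequalities between distances. The rule that chooses the nearer class then gives every positive entry except those involving $F_\sigma$ sets. For those, a search for a single witness replaces the two nested minimizations of [10, Prop. 2]. The covering lemma of [10] and the separate adversary for the Cesàro criterion are no longer needed, and no result of [6] or [10] is assumed. The one argument that uses a well-ordering, Proposition 5, is needed only for the previously open cases.

Several ingredients come from earlier work. The gauges of Section II are the two-valued case of the $\epsilon$–$\delta$ description of Baire class one functions due to Lee, Tang, and Zhao [11]; Fenecios and Cabral [7] gave an elementary proof for separable spaces. Balcerzak, Natkaniec, and Szuca [1] used gauges to simplify a strategy in a game of Kiss [9] on Polish spaces, and our witness rule adapts their idea. The adversaries in Propositions 4 and 6 and the majority vote in Proposition 7 are essentially those of [10].

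Proposition 5 uses the locking sequences of Blum and Blum [3]. Selecting a least such sequence is a familiar device in learning theory (e.g., [8]). The closest results are those of Baltag, Gierasimczuk, and Smets [2] and Notaro [12, Th. 2.2]. Their arguments take a union over countably many finite histories, and could be adapted to our problem when the space is separable. We instead read a gauge directly from the rule, which requires no countability. The use of a well-ordering for this purpose recalls Rudin's proof of paracompactness [13].

Section II gives the definitions and the theorem. Section III treats memoryless rules, and Section IV shows that memory adds nothing. Section V contains examples and the correction concerning stopping rules.

## II. Discernibility Paradigm

### A. Problem Setup

Let $(X,\rho)$ be any metric space, and let $A_0,A_1\subset X$ be disjoint and nonempty. Put $A=A_0\cup A_1$, and write $c(x)=j$ for $x\in A_j$.

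A *decision rule* is a sequence of maps $h_n:X^n\to\{0,1\}$. For a string $\sigma$ of length $n$ we write $h(\sigma)$ for $h_n(\sigma)$. The rule is *memoryless* if each $h_n$ depends only on its last argument, and we then write $h_n(x_n)$.

### B. Discernibility Criteria

Each $x\in A$ has a set of *information sequences* $(x_n)$, specified below. A decision is correct if it equals $c(x)$. The classes are *discernible* in one of the following senses if some rule has the stated property on every information sequence for every $x\in A$.

- *Uniformly:* the decisions are correct from a time $N$ on, where $N$ depends on neither $x$ nor the sequence.
- *With a stopping rule:* the rule comes with signals $\tau_n:X^n\to\{0,1\}$ such that $\tau_n=1$ for all large $n$, and the decision is correct whenever $\tau_n=1$. For a memoryless rule, the signals must also be memoryless.
- *In the limit:* all but finitely many decisions are correct.
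- *In the Cesàro sense:* the average of the first $n$ decisions tends to $c(x)$.

Each criterion implies the next.

The definition in [10] also asks that the signals be *monotone*, that is, nondecreasing along every information sequence. With memory this is no restriction, since a rule can retain the signal and decision of its first stop. Without memory, the stopping rule constructed in [10] need not be monotone, and a monotone one need not exist. This affects one entry of the table, which Proposition 8 treats under the stricter definition.

### C. Information Sequences

Fix $\epsilon>0$ and positive numbers $\epsilon_n\to0$, not necessarily decreasing. The information sequences for $x$ are all sequences in $X$ of one of four types.

1) *Known rate:* $\rho(x_n,x)\le\epsilon_n$ for all $n$.

2) *Eventually known rate:* for some $N\ge0$, $\rho(x_n,x)\le\epsilon_{n-N}$ for all $n>N$.

3) *Convergent:* $\rho(x_n,x)\to0$.

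4) *Convergent to within $\epsilon$:* $\limsup_n\rho(x_n,x)<\epsilon$.

Each type includes the preceding one.

### D. Separation Conditions

The classes are *$F_\sigma$ separated* if they lie in disjoint $F_\sigma$ sets (countable unions of closed sets). They are *open separated* if they lie in disjoint open sets, and *positively separated* if $\rho(A_0,A_1)>0$. Define
$$d(z)=\max\{\rho(z,A_0),\rho(z,A_1)\},\qquad z\in X.$$
This function is 1-Lipschitz. For $x\in A$, it is the distance from $x$ to the other class, so $\rho(A_0,A_1)=\inf_A d$. The classes are *$\epsilon$-separated* if $d\ge\epsilon$ on all of $X$.

*Theorem 1:* Each condition in Table I is necessary and sufficient for discernibility, both with and without memory.

**TABLE I. Conditions for Discernibility**

| | Known rate | Eventually known rate | Convergent | Within $\epsilon$ |
|---|---|---|---|---|
| Cesàro sense | $F_\sigma$ sep. † | $F_\sigma$ sep. † | Open sep. | $\epsilon$-sep. |
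| In the limit | $F_\sigma$ sep. ‡ | $F_\sigma$ sep. ‡ | Open sep. | $\epsilon$-sep. |
| Stopping rule | Open sep. | Never | Never | Never |
| Uniform | Positive sep. | Never | Never | Never |

† Left open in [10], with and without memory. ‡ Left open in [10] with memory.

The last column contains the two bounds proved in [10]. Since $\inf_A d=\rho(A_0,A_1)\le2d(z)$ for every $z$,
$$\rho(A_0,A_1)\ge2\epsilon\ \Longrightarrow\ \epsilon\text{-separation}\ \Longrightarrow\ \rho(A_0,A_1)\ge\epsilon .$$
These are the inequalities stated in the propositions of [10]. The table there prints them as strict, but the last one cannot be strict, as a space of two points at distance $\epsilon$ shows.

A *gauge* is a function $r:A\to(0,\infty)$ such that, for $x,y\in A$,
$$\rho(x,y)<\min\{r(x),r(y)\}\ \Longrightarrow\ c(x)=c(y).\tag{1}$$

*Lemma 1:* The classes are open separated if and only if $d>0$ on $A$. They are $F_\sigma$ separated if and only if there is a gauge.

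*Proof:* Disjoint open covers give each $x\in A$ a ball that misses the other class, so $d(x)>0$. Conversely, if $d>0$ on $A$, the sets $\{z:\rho(z,A_j)<\rho(z,A_{1-j})\}$, $j=0,1$, are disjoint open covers.

Given a gauge, let $F_j^k$ be the closure of $\{x\in A_j:r(x)\ge1/k\}$. By (1), points of $F_0^k$ and $F_1^k$ are at least $1/k$ apart. These sets increase with $k$, so $\bigcup_kF_0^k$ and $\bigcup_kF_1^k$ are disjoint $F_\sigma$ covers.

Conversely, write disjoint $F_\sigma$ covers as increasing unions of closed sets $F_j^k$. For $x\in A_j$, choose $k(x)$ with $x\in F_j^{k(x)}$. Then choose $r(x)>0$ so that the open ball of radius $r(x)$ about $x$ misses $F_{1-j}^{k(x)}$. If $x\in A_j$, $y\in A_{1-j}$ and, say, $k(y)\le k(x)$, then $y\in F_{1-j}^{k(x)}$. Hence $\rho(x,y)\ge r(x)$, which proves (1). □

## III. Results on Discernibility Without Memory

### A. Discernibility in the Limit

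*Proposition 1:* For sequences of type 1 or 2, the classes are discernible in the limit without memory if and only if there is a gauge.

*Proof:* Let $r$ be a gauge, and put $\delta_n=\sup_{m\ge n/2}\epsilon_m$, so that $\delta_n\to0$. Decide 1 at time $n$ exactly when there is a *witness*
$$y\in A_1\quad\text{with}\quad\rho(x_n,y)\le\delta_n<r(y)/2 .$$
For all large $n$ the unknown $x$ satisfies $\rho(x_n,x)\le\delta_n<r(x)/2$, because eventually $n-N\ge n/2$. At such times, if $x\in A_1$, then $x$ is a witness. If there is a witness $y$, then
$$\rho(x,y)\le2\delta_n<\min\{r(x),r(y)\},$$
so $x\in A_1$. Thus the decision is correct.

Conversely, suppose a memoryless rule succeeds on sequences of type 1. For each $x\in A$ there is an $N(x)$ such that, for all $n\ge N(x)$, $h_n$ equals $c(x)$ on the closed ball of radius $\epsilon_n$ about $x$. Otherwise, presenting a wrongly classified point of that ball whenever one exists, and $x$ at other times, would cause infinitely many errors.

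Put $r(x)=\epsilon_{N(x)}$. If $c(x)\ne c(y)$ and, say, $n=N(x)\ge N(y)$, then $h_n(y)=c(y)\ne c(x)$. Hence $\rho(x,y)>\epsilon_n=r(x)$, so $r$ is a gauge. □

Every other positive entry comes from the *nearest-class rule*, which decides the $j$ minimizing $\rho(x_n,A_j)$, with ties going to 0. If this rule errs for $x\in A_j$, then $\rho(x_n,A_{1-j})\le\rho(x_n,A_j)\le\rho(x_n,x)$. It is therefore correct whenever
$$d(x_n)>\rho(x_n,x).\tag{2}$$

*Proposition 2:* The nearest-class rule succeeds in the limit for type 3 under open separation, and for type 4 under $\epsilon$-separation.

*Proof:* In the first case $d(x_n)\to d(x)>0$ and $\rho(x_n,x)\to0$. In the second, $d(x_n)\ge\epsilon>\rho(x_n,x)$ for large $n$. In both cases (2) eventually holds. □

### B. Stopping Rules and Uniform Discernibility

*Proposition 3:* For type 1, the nearest-class rule succeeds with a memoryless stopping rule under open separation, and uniformly under positive separation.

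*Proof:* Set $\tau_n=1$ exactly when $d(x_n)>\epsilon_n$, which implies (2). Since $d(x_n)\ge d(x)-\epsilon_n$, the signal is 1 whenever $2\epsilon_n<d(x)$. If $d(x)>0$, this holds for all large $n$. If $\inf_A d>0$, it holds from a time independent of $x$. □

## IV. Results on Discernibility with Memory

We now show that the conditions are necessary for arbitrary rules.

### A. Discernibility in the Limit

*Proposition 4:* Discernibility in the limit requires open separation for type 3, and $\epsilon$-separation for type 4.

*Proof:* Suppose a rule succeeds for type 3 and $d(x)=0$ for some $x\in A$. Choose $y_k\to x$ in the other class. Any finite string followed by $y_k,y_k,\dots$ is an information sequence for $y_k$. So appending a long enough nonempty block of copies of $y_k$ to any string produces the decision $1-c(x)$. Doing this for $k=1,2,\dots$ gives a sequence converging to $x$ with infinitely many errors, a contradiction.

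For type 4, if $d(z)<\epsilon$, then $z,z,\dots$ is an information sequence for a point of each class, so no rule succeeds. □

The next proposition supplies the cases left open in [10].

*Proposition 5:* If the classes are discernible in the limit for type 1, then there is a gauge.

*Proof:* Let $h$ be a successful rule, and give the empty string the decision 0. Say that a string $(z_1,\dots,z_n)$ *fits* $x$ if $\rho(z_i,x)<\epsilon_i$ for all $i\le n$. The points that a given string fits form an open set. Fix a well-ordering of all finite strings.

For $x\in A$, let $\sigma_0(x)$ be the empty string. Let $\sigma_{k+1}(x)$ be the least string that extends $\sigma_k(x)$, fits $x$, and has a different decision from $\sigma_k(x)$. Halt if there is no such string. The construction must halt, since otherwise it builds an information sequence for $x$ on which the decision changes infinitely often.

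Call the last string $\sigma(x)$. Appending copies of $x$ to it never changes the decision, and doing so forever gives an information sequence for $x$. Therefore
$$h(\sigma(x))=c(x).\tag{3}$$

Choose $r(x)>0$ so that $\sigma(x)$ fits every point at distance less than $r(x)$ from $x$. Suppose $x,y\in A$ and $\rho(x,y)<\min\{r(x),r(y)\}$. Every string in either construction is a prefix of $\sigma(x)$ or $\sigma(y)$, and so fits both $x$ and $y$.

The two constructions start from the same string. Suppose $\sigma_k(x)=\sigma_k(y)$. If either construction continues, its next string is a candidate in the other. Thus either both halt, or both continue and each next string is no later than the other in the well-ordering. In the latter case $\sigma_{k+1}(x)=\sigma_{k+1}(y)$. By induction $\sigma(x)=\sigma(y)$, and (3) gives $c(x)=c(y)$. □

### B. Stopping Rules and Uniform Discernibility

*Proposition 6:* For type 1, discernibility with a stopping rule requires open separation, and uniform discernibility requires positive separation. For types 2–4, both are impossible.

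*Proof:* Take a successful rule with stopping signals, and let $x\in A$. On $x,x,\dots$ it signals at some time $n$, with decision $c(x)$. If $y$ is in the other class, then $n$ copies of $x$ followed by $y,y,\dots$ cannot be an information sequence for $y$. For types 2–4 it always is one, a contradiction. For type 1 we conclude that $\rho(x,y)>\min_{i\le n}\epsilon_i$, so
$$d(x)\ge\min_{i\le n}\epsilon_i>0 .$$
A uniform rule may signal from its deadline $N$ on. We can then take $n=N$ for all $x$, which gives $\inf_A d>0$. □

The one-sided variant [10, Prop. 6] follows in the same way. There the rule must succeed in the limit for type 1 and be correct whenever it signals, but it has to signal only when $x\in A_0$. The proof above shows that $d>0$ on $A_0$ is necessary; equivalently, $A_0$ lies in an open set missing $A_1$. For sufficiency, signal and decide 0 when $\rho(x_n,A_1)>\epsilon_n$, and otherwise decide 1.

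### C. Discernibility in the Cesàro Sense

*Proposition 7:* For every type, discernibility in the Cesàro sense implies discernibility in the limit with memory.

*Proof:* Decide 1 exactly when the average of the given rule's decisions so far exceeds $1/2$. □

This also covers the weaker criterion mentioned in [10], in which the averages tend to $a_j$ on $A_j$ for some $a_0\ne a_1$. One decides according to which $a_j$ is nearer to the current average.

*Proof of Theorem 1:* By Lemma 1 and Propositions 1–3, the conditions in the last three rows suffice without memory. Success in the limit implies success in the Cesàro sense, which gives sufficiency in the first row.

By Lemma 1 and Propositions 4–6, the conditions in the last three rows are necessary even with memory. Here Proposition 5 applies to type 2 because that type includes type 1. Proposition 7 gives necessity in the first row. □

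For the entries established in [10], the converse in Proposition 1 can be used in place of Proposition 5.

## V. Examples

### A. Three Problems on the Line

We return to the problems of the Introduction. The two open half-lines are open separated but at distance zero. The sets $\{0\}$ and $\mathbb R\setminus\{0\}$ are $F_\sigma$ but not open separated. By the Baire category theorem the irrationals are not an $F_\sigma$ set, so they are not $F_\sigma$ separated from the rationals. The three assertions now follow from the first column of Table I.

### B. Monotone Stopping Without Memory

The sign problem also shows that [10, Prop. 5], read with the monotonicity requirement, is false for $\epsilon_n=1/n$. The exact statement is as follows.

*Proposition 8:* Consider sequences of type 1. If $\sum_n\epsilon_n<\infty$, then any open separated classes are discernible with a memoryless monotone stopping rule. If $\sum_n\epsilon_n=\infty$, this fails for $X=\mathbb R$, $A_0=(0,\infty)$, $A_1=(-\infty,0)$.

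*Proof:* If the series converges, put $t_n=\sum_{k\ge n}(\epsilon_k+\epsilon_{k+1})$. Use the nearest-class rule, and signal exactly when $d(x_n)>t_n$. Since $t_n\ge\epsilon_n$, a signal implies (2). Since $t_n\to0$ and $d(x_n)\to d(x)>0$, the signal is eventually 1. It is monotone because $d(x_n)>t_n$ implies
$$d(x_{n+1})\ge d(x_n)-\epsilon_n-\epsilon_{n+1}>t_{n+1}.$$

Now let the series diverge, and suppose such a rule exists for the half-lines. The constant sequence $1,1,\dots$ gives an $N$ with $\tau_N(1)=1$. Put $z_N=1$ and $z_{n+1}=\max\{z_n-\epsilon_{n+1},0\}$ for $n\ge N$. By divergence, there is a first $m$ with $z_m=0$.

For $N\le n<m$, the sequence equal to $z_{n+1}$ at time $n+1$ and to $z_n$ at all other times is an information sequence for $z_n\in A_0$. By monotonicity, $\tau_n(z_n)=1$ implies $\tau_{n+1}(z_{n+1})=1$. Hence $\tau_m(0)=1$. But 0 is a possible $m$th observation for both $\epsilon_m\in A_0$ and $-\epsilon_m\in A_1$, and $h_m(0)$ cannot be correct for both. □

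## VI. Concluding Remarks

The positive entries of Table I all come from the two inequalities (1) and (2). The completed table confirms the conjectures of [10] that the missing condition is $F_\sigma$ separation. For all four types of information, a rule with memory that succeeds in the Cesàro sense can therefore be replaced by a memoryless rule that makes only finitely many errors. Neither completeness nor separability of the space is required.

As in [10], decision rules here are arbitrary functions, and we make no claim about computing them. It would be interesting to know when the passage to a memoryless rule can be carried out effectively.
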